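\documentclass{article}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{condition}{Condition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\LARGE A short proof of the memory dichotomy for\\[4pt] transformations of linear processes}

\bigskip Claude. Autonomous unpublished manuscript

\bigskip\textbf{Abstract}
\end{center}

Let $X_n$ be a linear process with i.i.d.\ innovations and coefficients $i^{-\beta}L(i)$, where $1/2<\beta<1$ and $L$ is slowly varying, and let $K(X_n)$ be a square integrable transformation of power rank $k$. Assuming a finite fourth moment of the innovations and a smoothness condition of Wu (2006), Sang and Sang (2016) showed that the covariances of $K(X_n)$ are absolutely summable if $k(2\beta-1)>1$ and are not if $k(2\beta-1)<1$. Their proof rests on the Ho--Hsing expansion and Wu's reduction principle. We give a self-contained proof, under the same assumptions, which uses neither. Long memory follows from Bessel's inequality for products of $k$ truncated innovations. Short memory follows from two inequalities between $L^2$ norms, applied in turn. When $L$ has a finite positive limit, the same estimates also cover the boundary case $k(2\beta-1)=1$.\\

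\noindent Key words and phrases: Bessel's inequality, linear process, long memory, nonlinear transformation, power rank, short memory\\

\noindent\textit{MSC 2020 subject classification}: 62M10, 60G10

\section{Introduction}

Let $\varepsilon_i$, $i\in\mathbb{Z}$, be i.i.d.\ with mean $0$ and variance $1$, and consider the linear process
\begin{equation}\label{lp}
X_n=\sum_{i=0}^{\infty}a_i\varepsilon_{n-i},\qquad a_0=1,\quad a_i=i^{-\beta}L(i)\quad(i\ge1),
\end{equation}
where $1/2<\beta<1$ and $L>0$ is slowly varying at infinity. Given a measurable function $K$ with $\E K^2(X_0)<\infty$, put
\[
\gamma(h)=\Cov(K(X_0),K(X_h)),\qquad S_N=\sum_{t=1}^N K(X_t).
\]
We say that $K(X_n)$ has short memory in the covariance sense if $\sum_h|\gamma(h)|$ is finite, and long memory otherwise.

For Gaussian innovations, the memory of $K(X_n)$ can be read from the Hermite expansion of $K$; see Taqqu (1979) and Dittmann and Granger (2002). For other innovations, Ho and Hsing (1996, 1997) replaced the Hermite expansion by a martingale expansion, and the Hermite rank by the power rank. Wu (2006) lowered the moment assumption in this theory from eight moments to four, and Cheng and Ho (2008) extended the expansion to functions of several observations. A survey is given by Bai and Taqqu (2016). Under Wu's conditions, Sang and Sang (2016, Theorem 2.1) proved that a transformation of power rank $k$ has long memory if $k(2\beta-1)<1$ and short memory if $k(2\beta-1)>1$.

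Their argument writes $K(X_n)-\E K(X_n)$ as a multilinear form of degree $k$ plus a remainder. The martingale projections of the remainder are controlled by the reduction principle of Wu (2006, Theorem 5). The three covariances which involve the remainder then require fourteen bounds, according to how $(k-1)(2\beta-1)$, $k(2\beta-1)$ and $(k+1)(2\beta-1)$ compare with $1$.

In this paper we prove the same theorem without approximating $K(X_n)$, so that there is no remainder process and there are no subcases. For long memory, we compute the inner product of $K(X_0)$ with a product of $k$ centered, truncated innovations from the remote past. Such a product annihilates every function that omits one of its $k$ variables. The inner product is therefore an average of a $k$-th derivative, and Bessel's inequality gives $\Var(S_N)/N\to\infty$. For short memory, we show that each vanishing derivative in the definition of the power rank improves the decay of the martingale projections of $K(X_0)$ by a fixed power.

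Several of the ingredients are known. Bounding a variance from below by orthogonal projection goes back to Hoeffding (1948); see Bousquet and Houdr\'e (2019) for the connection with iterated differences. In the short memory part, the use of martingales of derivatives, of a truncated Taylor formula, and of a recursion on the order of the derivative comes from Ho and Hsing (1997) and Wu (2006). We apply these devices to norms only, and prove what we need of them. Our contribution is the direct computation in Lemma \ref{coef} and the resulting proof without an expansion.

We write $x_n\ll y_n$ or $y_n\gg x_n$ if $x_n\le Cy_n$ for all large $n$, and $x_n\simeq y_n$ if $x_n\ll y_n\ll x_n$. The constant $C$ may change from line to line, and $\|\cdot\|$ is the $L^2$ norm. Only two facts about slow variation are needed (Bingham, Goldie and Teugels, 1987, Proposition 1.3.6 and Theorem 1.2.1):
\begin{equation}\label{rv}
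n^{-\epsilon}\ll L(n)\ll n^{\epsilon}\ \text{ for every }\epsilon>0,\qquad
\min_{n\le j\le 3n}a_j\ge a_n/3\ \text{ for large }n.
\end{equation}

Section \ref{main} states the results, and Section \ref{proofs} contains the proofs.

\section{Transformations of long memory linear processes}\label{main}

Let $\mathcal{F}_j=\sigma(\varepsilon_i:i\le j)$ and $X_{n,j}=\E(X_n|\mathcal{F}_j)$, and define the smoothed functions
\[
K_n(w)=\E K(w+X_n-X_{n,0}),\qquad K_\infty(w)=\E K(w+X_0).
\]
The notion of rank is due to Ho and Hsing (1997).

\begin{definition}
The power rank of $K$ is $k\ge1$ if $K_\infty$ is defined near $0$, $K_\infty^{(r)}(0)=0$ for $1\le r<k$, and $K_\infty^{(k)}(0)\ne0$.
\end{definition}

The hypothesis below is that of Wu (2006). It is Condition 2.1 of Sang and Sang (2016) with $q=4$.

\begin{condition}\label{cond}
$\E\varepsilon_1^4<\infty$, $K_n\in C^{k+1}(\mathbb{R})$ for all large $n$, and there is $\lambda>0$ such that, as $n\to\infty$,
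\begin{multline*}
\sum_{r=0}^{k+1}\Big\|\sup_{|y|\le\lambda}|K_{n-1}^{(r)}(X_{n,0}+y)|\Big\|
+\sum_{r=0}^{k-1}\|\varepsilon_1^2K_{n-1}^{(r)}(X_{n,1})\|\\
+\|\varepsilon_1K_{n-1}^{(k)}(X_{n,1})\|=\mathcal{O}(1).
\end{multline*}
\end{condition}

\begin{theorem}[Sang and Sang, 2016]\label{thm}
Let $X_n$ be given by (\ref{lp}). Suppose that $\E K^2(X_0)<\infty$, that $K$ has power rank $k\ge1$, and that Condition \ref{cond} holds. Then, in the covariance sense,

(i) $K(X_n)$ has long memory if $k(2\beta-1)<1$;

(ii) $K(X_n)$ has short memory if $k(2\beta-1)>1$.
\end{theorem}

\begin{remark}
The proof shows what each assumption is for. Part (i) uses the bound on the first sum in Condition \ref{cond} and the fact that $K_\infty^{(k)}(0)\neq0$. The fourth moment, the second sum and the vanishing of the lower derivatives enter only in part (ii). The last term in Condition \ref{cond} is never used.
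\end{remark}

If $L$ converges, the same estimates give more. The first assertion below is Corollary 2.1 of Sang and Sang (2016).

\begin{corollary}\label{cor}
In the setting of Theorem \ref{thm}, suppose that $L(n)$ has a finite positive limit. Then $K(X_n)$ has long memory in the covariance sense if and only if $k(2\beta-1)\le1$. If $k(2\beta-1)<1$, then
\[
|\gamma(h)|\ll h^{-k(2\beta-1)}\qquad\text{and}\qquad \Var(S_N)\simeq N^{2-k(2\beta-1)}.
\]
\end{corollary}

\begin{remark}
For a FARIMA$(0,d,0)$ process with $0<d<1/2$ we have $\beta=1-d$. The last exponent is then $1+2\tilde d$, where $\tilde d=(d-1/2)k+1/2$ is the memory parameter found by Sang and Sang (2016). Their separate theorems on spectral densities are not treated here. Nor do we recover a pointwise lower bound for $\gamma(h)$ or a limit law for $S_N$, for which the reduction principle remains the natural tool.
\end{remark}

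\section{Proofs}\label{proofs}

After dividing $K$ by a constant, we may assume that $K_\infty^{(k)}(0)=1$. It is convenient to count time backwards. Put
\[
\xi_j=\varepsilon_{-j},\qquad \mathcal{G}_n=\sigma(\xi_j:j\ge n),\qquad T_n=\sum_{j\ge n}a_j\xi_j .
\]
Then $T_n\to0$ almost surely, and $\E(K(w+X_0)|\mathcal{G}_n)=K_n(w+T_n)$ whenever $K_\infty(w)$ is defined. Let
\[
W_n=\max_{0\le r\le k+1}\ \sup_{|y|\le\lambda}|K_n^{(r)}(T_{n+1}+y)|.
\]
The triple $(\xi_n,T_n,T_{n+1})$ has the law of $(\varepsilon_1,X_{n+1,1},X_{n+1,0})$. Hence Condition \ref{cond} gives, for large $n$,
\begin{equation}\label{hyp}
\|W_n\|\le C,\qquad\quad \|\xi_n^2K_n^{(r)}(T_n)\|\le C\quad(0\le r<k).
\end{equation}
Both parts of the theorem use the following observation.

\begin{lemma}\label{conv}
If $w_n\to0$ and $0\le r\le k$, then $K_n^{(r)}(w_n)\to K_\infty^{(r)}(0)$.
\end{lemma}

\pf Choose $I=[-\ell,\ell]$, with $0<\ell\le\lambda/2$, on which $K_\infty$ is defined. The number $\max_{r\le k+1}\sup_I|K_n^{(r)}|$ is at most $W_n$ on the event $\{|T_{n+1}|\le\lambda/2\}$, whose probability tends to $1$. By (\ref{hyp}), this number is bounded for large $n$.

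For $|w|<\ell$, the reverse martingale theorem and the zero-one law give $K_n(w+T_n)\to K_\infty(w)$ almost surely. The $K_n$ are uniformly Lipschitz on $I$, so $K_n(w)\to K_\infty(w)$. By the Arzel\`a--Ascoli theorem the sequence $K_n$ is relatively compact in $C^k(I)$, and we have just identified its only limit point. So it converges in $C^k(I)$.\eop

\subsection{Proof of Theorem \ref{thm}(i)}

Take $b$ so large that the conditional law of $\xi_0$ given $|\xi_0|\le b$ is nondegenerate, and let $\mu$ be its mean. A suitable multiple $\psi(x)$ of $(x-\mu)\mathbf{1}\{|x|\le b\}$ satisfies
\[
\E\psi(\xi_0)=0,\qquad \E[\xi_0\psi(\xi_0)]=1.
\]
Throughout, $J$ denotes a set of $k$ integers. Put
\[
\psi_J=\prod_{j\in J}\psi(\xi_j),\qquad c(J)=\E[K(X_0)\psi_J].
\]
The variables $\psi_J$ are centered and orthogonal, and they have a common norm.

\begin{lemma}\label{coef}
$c(J)/\prod_{j\in J}a_j\to1$ as $\min J\to\infty$, uniformly in $J$.
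\end{lemma}

\pf Let $n=\min J$, so that $c(J)=\E[K_n(T_n)\psi_J]$. For $s\in[0,1]^J$ put $Z(s)=T_n-\sum_{j\in J}(1-s_j)a_j\xi_j$. The fundamental theorem of calculus, applied once in each variable, gives
\begin{equation}\label{ftc}
\sum_{s\in\{0,1\}^J}(-1)^{k-\sum s_j}K_n(Z(s))=\prod_{j\in J}(a_j\xi_j)\int_{[0,1]^J}K_n^{(k)}(Z(s))\,ds.
\end{equation}
Multiply (\ref{ftc}) by $\psi_J$. On the event $\{\psi_J\ne0\}$ we have
\[
|Z(s)-T_{n+1}|\le\eta_n:=kb\sup_{j\ge n}a_j,
\]
and $\eta_n\to0$. So for large $n$ every term is bounded by $CW_n$, and we may take expectations. If some $s_j=0$, then $Z(s)$ does not involve $\xi_j$, and the factor $\psi(\xi_j)$ makes the expectation vanish. The only term remaining on the left is $c(J)$. On the right, the weight $\prod_{j\in J}\xi_j\psi(\xi_j)$ is bounded and has mean $1$. Therefore
\[
\bigg|\frac{c(J)}{\prod_{j\in J}a_j}-1\bigg|\le C\,\E\sup_{|y|\le\eta_n}|K_n^{(k)}(T_{n+1}+y)-1|.
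\]
The supremum tends to $0$ almost surely by Lemma \ref{conv}, and it is bounded in $L^2$ by (\ref{hyp}). Hence its expectation tends to $0$.\eop

Now let $N$ be large and $J\subset\{N+1,\dots,2N\}$. By stationarity, Lemma \ref{coef} and (\ref{rv}),
\[
\E[S_N\psi_J]=\sum_{t=1}^N c(J+t)\ge\frac N2\Big(\frac{a_N}{3}\Big)^k.
\]
Bessel's inequality over these $\binom Nk$ sets gives
\begin{equation}\label{lower}
\Var(S_N)\gg\binom Nk N^2a_N^{2k}\gg N^{2-k(2\beta-1)}L^{2k}(N).
\end{equation}
If $k(2\beta-1)<1$, it follows that $\sum_{h\in\mathbb{Z}}|\gamma(h)|\ge\Var(S_N)/N\to\infty$.\eop

\subsection{Proof of Theorem \ref{thm}(ii)}

For large $n$ define
\[
u_r(n)=\|K_n^{(r)}(T_{n+1})\|,\qquad d_r(n)=\|K_n^{(r)}(T_n)-K_n^{(r)}(T_{n+1})\|.
\]

\begin{lemma}\label{two}
For all large $n$,
\begin{align}
d_r(n)&\le a_nu_{r+1}(n)+Ca_n^2, && 0\le r<k,\label{step1}\\
u_r(n)&\le 2\Big(\sum_{j\ge n}d_r(j)^2\Big)^{1/2}, && 1\le r<k.\label{step2}
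\end{align}
\end{lemma}

We first deduce the theorem. Suppose that $\delta>0$ satisfies
\begin{equation}\label{delta}
a_n\ll n^{-1/2-\delta},\qquad (k-1)\delta\le1/2.
\end{equation}
If $0\le r<k$ and $u_{r+1}(n)\ll n^{-(k-r-1)\delta}$, then (\ref{step1}) and (\ref{delta}) give $d_r(n)\ll n^{-1/2-(k-r)\delta}$. If also $r\ge1$, then (\ref{step2}) gives $u_r(n)\ll n^{-(k-r)\delta}$. Starting from $u_k(n)\le\|W_n\|\le C$, we arrive at
\begin{equation}\label{d0}
d_0(n)\ll n^{-1/2-k\delta}.
\end{equation}

Let $\mathcal{P}_j=\E(\cdot|\mathcal{F}_j)-\E(\cdot|\mathcal{F}_{j-1})$ and $\rho_n=\|\mathcal{P}_{-n}K(X_0)\|<\infty$. The number $\rho_n$ is the distance from $K_n(T_n)$ to $L^2(\mathcal{G}_{n+1})$, so $\rho_n\le d_0(n)$ for large $n$. The $\mathcal{P}_j$ are mutually orthogonal projections and $K(X_t)-\E K(X_t)=\sum_{j\le t}\mathcal{P}_jK(X_t)$. This gives the usual bound
\begin{equation}\label{cov}
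|\gamma(h)|\le\sum_{n\ge0}\rho_n\rho_{n+h},\qquad h\ge0.
\end{equation}
If $k(2\beta-1)>1$, take $\delta$ slightly larger than $1/(2k)$, so that $\delta<\beta-1/2$ and $(k-1)\delta\le1/2$. Then (\ref{delta}) holds, and (\ref{d0}) and (\ref{cov}) give
\[
\sum_{h\ge0}|\gamma(h)|\le\Big(\sum_{n\ge0}\rho_n\Big)^2<\infty.
\]
It remains to prove the lemma.

\medskip
\noindent\textbf{Proof of (\ref{step1}).} Put $f=K_n^{(r)}$ and $y=a_n\xi_n=T_n-T_{n+1}$. By Taylor's formula in the first case and the triangle inequality in the second,
\[
|f(T_n)-f(T_{n+1})|\le
\begin{cases}
|yf'(T_{n+1})|+y^2W_n/2, & |y|\le\lambda,\\
(y/\lambda)^2\,(|f(T_n)|+W_n), & |y|>\lambda.
\end{cases}
\]
Now take norms, using (\ref{hyp}), $\E\xi_n^4<\infty$, and the independence of $\xi_n$ and $(T_{n+1},W_n)$.\eop

\noindent\textbf{Proof of (\ref{step2}).} Put $M_n=K_n^{(r)}(T_n)$, which is in $L^2$ by (\ref{hyp}) and (\ref{step1}). Differentiating the identity $K_{n+1}(w)=\E K_n(w+a_n\xi_n)$ under the expectation $r$ times, as justified below, gives
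\begin{equation}\label{mart}
M_{n+1}=\E(M_n|\mathcal{G}_{n+1})\quad\text{for large }n.
\end{equation}
Thus $M_n$ is a reverse martingale, and it converges almost surely and in $L^2$. By Lemma \ref{conv}, its limit is $K_\infty^{(r)}(0)=0$. Also, $\|M_j-M_{j+1}\|$ is the distance from $M_j$ to $L^2(\mathcal{G}_{j+1})$, so it is at most $d_r(j)$. By orthogonality of the increments, $\|M_n\|^2\le\sum_{j\ge n}d_r(j)^2$. Since $u_r(n)\le\|M_n\|+d_r(n)$, this proves (\ref{step2}).

Condition \ref{cond} does not provide a dominating function for the differentiation, so we verify (\ref{mart}) directly. First, a standard Fourier argument shows that $T_{n+1}$ has a continuous density. Choose $\tau>0$ with $|\E e^{iv\xi_0}|\le e^{-v^2/4}$ for $|v|\le\tau$. For large $|t|$, let $m$ be the last index with $a_m|t|>\tau$. Then $m$ is large, and (\ref{rv}) gives $1/m\le a_{m+1}\le\tau/|t|$ and $\tau/3\le a_j|t|\le\tau$ for $m<j\le2m$. Hence
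\[
|\E e^{itT_{n+1}}|\le e^{-m\tau^2/36}\le e^{-\tau|t|/36},
\]
and Fourier inversion gives a continuous density $p$.

Let $g$ be a smooth function with compact support in the open set $\{p>0\}$. Then $|g|+|g^{(r)}|\le Cp$. As $K_n(T_n)$ and $M_n$ are integrable, Fubini's theorem applies, and integration by parts gives
\begin{align*}
\int g(w)K_{n+1}^{(r)}(w)\,dw&=(-1)^r\,\E\int g^{(r)}(w)K_n(w+a_n\xi_n)\,dw\\
&=\int g(w)\,\E K_n^{(r)}(w+a_n\xi_n)\,dw.
\end{align*}
So $K_{n+1}^{(r)}(w)=\E K_n^{(r)}(w+a_n\xi_n)$ for almost every $w$ in $\{p>0\}$. This is (\ref{mart}), and the proof of Theorem \ref{thm} is complete.\eop

\subsection{Proof of Corollary \ref{cor}}

Suppose first that $k(2\beta-1)<1$. Then (\ref{delta}) holds with $\delta=\beta-1/2$, so $\rho_n\ll n^{-1/2-k\delta}$ with $0<k\delta<1/2$. Splitting the sum (\ref{cov}) at $n=h$ gives $|\gamma(h)|\ll h^{-2k\delta}$, and hence $\Var(S_N)\ll N^{2-2k\delta}$. The matching lower bound is (\ref{lower}).

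In view of Theorem \ref{thm}, it remains to prove long memory when $k(2\beta-1)=1$. In this case $k\ge2$. Fix $m\ge1$ such that $c(J)\ge\frac12\prod_{j\in J}a_j$ whenever $\min J\ge m$, and put
\[
Y_t=\E(K(X_t)|\mathcal{F}_{t-m}),\qquad S_N'=\sum_{t=1}^NY_t .
\]
Since $S_N-S_N'=\sum_{n=0}^{m-1}\sum_{t=1}^N\mathcal{P}_{t-n}K(X_t)$, and each inner sum has orthogonal terms, $\|S_N-S_N'\|\ll\sqrt N$. Moreover, $\E[Y_t\psi_J]$ equals $c(J+t)$ if $t+\min J\ge m$ and equals $0$ otherwise. In particular it is never negative.

Take integers $1\le s\le N/2$ and $2(m+k)\le D\le N/2$. There are $\binom{D-1}{k-2}$ sets $J$ with $\min J=-s$ and $\max J=D-s$. For each of them, $J+t\subset[m,2D]$ whenever $s+m\le t\le s+D$. Hence $\E[S_N'\psi_J]\gg D^{1-k\beta}$, uniformly in $s$, $D$, $J$ and $N$. By Bessel's inequality,
\[
\Var(S_N')\gg N\sum_{2(m+k)\le D\le N/2}D^{k-2}D^{2-2k\beta}\gg N\log N .
\]
Therefore $\Var(S_N)/N\to\infty$, and $K(X_n)$ has long memory.\eop

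\end{document}
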